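# The Osgood Condition Is Necessary and Sufficient for Convergence of a Trust Region Proximal Gradient Method for Multi-objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much smoothness is required by Ansary's trust region proximal gradient method for convex composite multi-objective problems. The method keeps one damped BFGS matrix for each objective, and no assumption is made here on the generated matrices. Let $\omega$ be a modulus of continuity of the gradients. For two or more objectives and variables, the method converges on every problem with modulus $\omega$ and a bounded level set if and only if $\int_0^1dt/\omega(t)=\infty$. The worst-case error after $N$ iterations has the exact order $(\int_{e^{-N}}^1dt/\omega(t))^{-1}$. In particular, the method started from identity matrices can converge to a non-critical point although the gradients are Hölder continuous with every exponent below one. A simple safeguard restores convergence for all continuous gradients.

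## 1 Introduction

In a composite multi-objective problem, each objective is the sum of a smooth function and a nonsmooth convex function. The proximal gradient method of Tanabe et al. ([16]) solves such problems without scalarization, and it has been extended to quadratic models in [2, 11]. Ansary ([1]) combined quadratic models with a trust region, updating one matrix per objective by Powell's modified BFGS formula. The smooth parts in [1] are only required to be convex and continuously differentiable. However, the convergence proof uses uniform bounds on the matrices, which the update does not enforce. We therefore ask how smooth the problem must be for the method to converge with the matrices it actually generates.

For a single convex function with Lipschitz gradient, Powell ([12]) proved convergence of BFGS with a Wolfe line search, and Ding et al. ([6]) recently obtained the rate $O(1/N)$. Xie ([18]) showed that the same method can fail on a nonsmooth convex function. Methods with several BFGS matrices are analysed for Lipschitz gradients in [8], for partitioned updates, and in [15], for a modified multi-objective update. Trust region methods tolerate linear growth of the matrices ([14]), but the general complexity bound is then exponential ([7]). Weakly smooth composite multi-objective problems are treated in [10] by a first-order method.

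We show that the answer is Osgood's condition $\int_0^1dt/\omega(t)=\infty$, familiar from uniqueness theory for differential equations. Thus a modulus of order $t\log(1/t)$ suffices, while $t\log^{\alpha}(1/t)$ does not for any $\alpha>1$. The threshold comes from the damping. A determinant falls by at most a factor $5$ per iteration, so iteration $k$ can detect curvature only down to a scale exponentially small in $k$. With two objectives this scale is attained. The inactive objective records a large curvature during a step chosen by the other objective, and then uses it to shorten the following steps.

The trace and determinant estimates below follow [3, 12]. The use of a quadratic upper bound with an additive error comes from [5]. Prescribing the iterates before constructing the function is the approach of [4].

Section 2 fixes the assumptions, and Section 3 recalls the method. Section 4 proves sufficiency, the rate and the effect of the safeguard. Section 5 constructs examples showing that the condition is necessary and the rate is exact.

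## 2 Preliminaries

We study
$$(MOP):\qquad \min_{x\in\mathbb R^n}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=f_j+g_j,$$
where $f_j,g_j:\mathbb R^n\to\mathbb R$ are convex and $f_j$ is continuously differentiable. A point $x$ is *critical* if $\max_jF_j'(x;d)\ge0$ for every $d$. By convexity, this is equivalent to weak efficiency. The error is measured by the merit function of [17],
$$u(x)=\sup_{z\in\mathbb R^n}\min_j\{F_j(x)-F_j(z)\}.$$
It is nonnegative and lower semicontinuous, and it vanishes exactly at critical points. So $u(x^k)\to0$ implies that all accumulation points of $\{x^k\}$ are critical.

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Put
$$L(t)=\frac{\omega(t)}t,\qquad \Phi(N)=\int_{e^{-N}}^1\frac{dt}{\omega(t)}=\int_0^N\frac{dh}{L(e^{-h})}.$$
We call $\omega$ an *Osgood modulus* if $\Phi(\infty)=\infty$.

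By concavity $L$ is nonincreasing, and hence
$$\omega(t)\le L(\tau)\max\{t,\tau\}\qquad(t\ge0,\ \tau>0).\tag{1}$$
Let $x^0$ be the starting point and $\sigma_3\in(0,1)$ the radius reduction factor. Two assumptions are used.

**(A1)** The set $S=\{x:F(x)\le F(x^0)\}$ has diameter at most $R$, where $R\ge1$.

**(A2)** $\|\nabla f_j(x)-\nabla f_j(z)\|\le\omega(\|x-z\|)$ for all $j$ and all $x,z$ in $\Omega=\{x:\operatorname{dist}(x,S)\le R/\sigma_3\}$.

Under (A1) the set $\Omega$ is compact and convex, so (A2) always holds for some modulus. Both assumptions are in force until the end of Section 4.

**Lemma 1.** *Let $x\in S$ and $v\in\sum_j\lambda_j\partial F_j(x)$, where $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Then $u(x)\le R\|v\|$.*

**Proof:** The supremum defining $u(x)$ can be restricted to $z\in S$. For such $z$,
$$\min_j\{F_j(x)-F_j(z)\}\le\sum_j\lambda_j(F_j(x)-F_j(z))\le v^T(x-z)\le R\|v\|.\qquad\square$$

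Write $D_f(z,x)=f(z)-f(x)-\nabla f(x)^T(z-x)$.

**Lemma 2.** *Let $f$ be a convex combination of the $f_j$, let $x,z\in S$, and put $y=\nabla f(z)-\nabla f(x)$. For every $\tau\in(0,1]$,*
$$\|y\|^2\le2L(\tau)D_f(z,x)+\omega(\tau)^2,\qquad \|y\|^2\le L(\tau)\,y^T(z-x)+\omega(\tau)^2.$$

**Proof:** Put $z'=z-y/L(\tau)$. By (1), $\|y\|\le L(\tau)R$, so $z'\in\Omega$. Integrating (1) gives $D_f(z',z)\le\frac12L(\tau)(\|z'-z\|^2+\tau^2)$. Hence
$$0\le D_f(z',x)=D_f(z,x)+y^T(z'-z)+D_f(z',z)\le D_f(z,x)-\frac{\|y\|^2}{2L(\tau)}+\frac{L(\tau)\tau^2}2.$$
This is the first inequality. Exchanging $x$ and $z$ and averaging gives the second. $\square$

## 3 The trust region proximal gradient method for $(MOP)$

Given positive definite matrices $B_j$, the subproblem of [1] is
$$P(x,\Delta):\quad\min_{\|d\|\le\Delta}\max_jQ_j(x,d),\qquad Q_j(x,d)=\nabla f_j(x)^Td+\tfrac12d^TB_jd+g_j(x+d)-g_j(x).$$
Denote its unique solution by $d$ and its optimal value by $-p$. Then $p>0$ exactly when $x$ is not critical. The optimality conditions provide weights $\lambda_j\ge0$ with sum one, $\mu\ge0$ and $\xi_j\in\partial g_j(x+d)$ such that
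$$\sum_j\lambda_j(\nabla f_j(x)+B_jd+\xi_j)+\mu d=0,\qquad\lambda_j(Q_j(x,d)+p)=0,\qquad\mu(\|d\|-\Delta)=0.\tag{2}$$
Multiply the first equation by $d$ and use $g_j(x+d)-g_j(x)\le\xi_j^Td$. As in [1], this gives
$$p\ge\tfrac12\sum_j\lambda_jd^TB_jd+\mu\|d\|^2.\tag{3}$$
The step is tested by the ratio $\rho=\min_j\{F_j(x)-F_j(x+d)\}/p$.

**Lemma 3.** *If $x\in S$ is not critical and $\Delta\le R/\sigma_3$, then $(1-\rho)p\le\Delta\,\omega(\Delta)$.*

**Proof:** For every $j$, we have $F_j(x+d)-F_j(x)\le Q_j(x,d)+D_{f_j}(x+d,x)\le-p+\Delta\omega(\Delta)$. $\square$

We take Powell's modified update in its usual form ([13]). For a step $d$, a gradient difference $y$ and $\beta=d^TBd$, it is
$$B^+=B-\frac{Bdd^TB}{\beta}+\frac{rr^T}{d^Tr},\qquad r=\theta y+(1-\theta)Bd,\tag{4}$$
where $\theta=1$ if $d^Ty\ge\beta/5$, and $\theta=\frac45\beta/(\beta-d^Ty)$ otherwise. Thus $d^Tr=\max\{d^Ty,\beta/5\}$, and $B^+$ is positive definite.

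**Lemma 4.** *Suppose $d^Ty\ge0$, and put $q=\|Bd\|^2/\beta$ and $\chi=\|y\|^2/d^Tr$. Then*
$$\operatorname{tr}B^+\le\operatorname{tr}B-\tfrac35q+2\chi,\qquad\det B^+\ge\tfrac15\det B.$$

**Proof:** Here $\frac45\le\theta\le1$, so $\|r\|^2\le2\|y\|^2+\frac2{25}\|Bd\|^2$. Hence $\|r\|^2/d^Tr\le2\chi+\frac25q$, which gives the first inequality. The second follows from the BFGS identity $\det B^+=(d^Tr/\beta)\det B$. $\square$

### 3.1 Algorithm

The following is the method of [1] with stopping tolerance zero.

**Algorithm 1.**

- **Step 1.** Fix $x^0$, positive definite $B_j^0$, radii $\hat\Delta_0,\Delta_{\min}>0$, and parameters $0<\sigma_0<\sigma_2<1$ and $0<\sigma_3<1<\sigma_1$. Put $k=0$.
- **Step 2.** Stop if $x^k$ is critical. Otherwise solve $P(x^k,\Delta)$ for $\Delta=\hat\Delta_k,\sigma_3\hat\Delta_k,\sigma_3^2\hat\Delta_k,\dots$ until $\rho\ge\sigma_0$. Denote the accepted quantities by $\Delta_k,d^k,p_k,\rho_k,\lambda^k,\mu_k$.
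- **Step 3.** Put $x^{k+1}=x^k+d^k$. Put $\hat\Delta_{k+1}=\max\{\sigma_1\Delta_k,\Delta_{\min}\}$ if $\rho_k\ge\sigma_2$, and $\hat\Delta_{k+1}=\Delta_k$ otherwise.
- **Step 4.** Obtain each $B_j^{k+1}$ from (4) with $y_j^k=\nabla f_j(x^{k+1})-\nabla f_j(x^k)$. Increase $k$ and return to Step 2.

At a non-critical point, convexity shows that $p/\Delta$ stays bounded away from zero as $\Delta\to0$. So Step 2 is finite by Lemma 3. All iterates lie in $S$, and $u_k=u(x^k)$ satisfies
$$u_{k+1}\le u_k-\sigma_0p_k.\tag{5}$$

## 4 Convergence analysis of Algorithm 1

Let $\beta_j^k,q_j^k,\chi_j^k$ be the quantities of Lemma 4 for objective $j$ at iteration $k$. Put
$$q_k=\sum_jq_j^k,\qquad T_k=\sum_j\operatorname{tr}B_j^k,\qquad\underline\Delta=\min\{\hat\Delta_0,\Delta_{\min}\},\qquad c_1=\frac1{(1-\sigma_2)\sigma_3^2}.$$
The constants $C,C_1,C_2,\ldots\ge1$ depend only on $m,n,\omega,R$, an upper bound for $u_0$, and the matrices, radii and parameters of Step 1.

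Call iteration $k$ *regular* if $\mu_k=0$, or $\Delta_k\ge\underline\Delta$, or $p_k\le c_1\Delta_k\omega(\Delta_k)$.

**Lemma 5.** *If $k$ is not regular, then $k\ge1$, iteration $k-1$ is regular, $\|d^k\|=\Delta_k=\Delta_{k-1}$, and $p_{k-1}\le c_1\Delta_k\omega(\Delta_k)$.*

**Proof:** Since $\mu_k>0$, we have $\Delta_k=\|d^k\|\le R$. Suppose the radius $\Delta_k/\sigma_3$ was rejected at iteration $k$. The predicted reduction is nondecreasing in the radius, so Lemma 3 and concavity of $\omega$ give $p_k\le c_1\Delta_k\omega(\Delta_k)$, a contradiction. Hence $\hat\Delta_k=\Delta_k<\underline\Delta$. By Step 3, this forces $k\ge1$, $\rho_{k-1}<\sigma_2$ and $\Delta_{k-1}=\Delta_k$. Lemma 3 at iteration $k-1$ completes the proof. $\square$

**Lemma 6.** *For every regular $k$ and every $\tau\in(0,1]$,*
$$u_{k+1}^2\le C_1\big[(q_k+L(\tau))p_k+\omega(\tau)^2\big],\tag{6}$$
$$u_{k+1}\le C_1\big[(T_k+L(\tau))\|d^k\|+\omega(\tau)\big].\tag{7}$$

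**Proof:** First let $k$ be arbitrary. Put $\bar y^k=\sum_j\lambda_j^ky_j^k$ and $z^k=\sum_j\lambda_j^kB_j^kd^k$. By (2), $\bar y^k-z^k-\mu_kd^k\in\sum_j\lambda_j^k\partial F_j(x^{k+1})$. Lemma 1 gives
$$u_{k+1}\le R\big(\|\bar y^k\|+\|z^k\|+\mu_k\|d^k\|\big).\tag{8}$$
For $f=\sum_j\lambda_j^kf_j$, the second condition in (2) gives
$$0\ge\sum_j\lambda_j^k\big(F_j(x^{k+1})-F_j(x^k)\big)=-p_k-\tfrac12\sum_j\lambda_j^k\beta_j^k+D_f(x^{k+1},x^k).$$
So $D_f(x^{k+1},x^k)\le2p_k$ by (3). Lemma 2, Jensen's inequality and (3) now yield
$$\|\bar y^k\|^2\le4L(\tau)p_k+\omega(\tau)^2,\qquad\|z^k\|^2\le\sum_j\lambda_j^kq_j^k\beta_j^k\le2q_kp_k.\tag{9}$$

Now let $k$ be regular. We claim that
$$(\mu_k\|d^k\|)^2\le C\big[L(\tau)p_k+\omega(\tau)^2\big].\tag{10}$$
We may assume $\mu_k>0$, so that $\mu_k\|d^k\|\le p_k/\Delta_k$ by (3). If $\Delta_k\ge\underline\Delta$, use $p_k\le u_0/\sigma_0$ and $L(\tau)\ge L(1)$. Otherwise $p_k\le c_1\Delta_k\omega(\Delta_k)$. Then $p_k/\Delta_k\le c_1\omega(\tau)$ if $\Delta_k\le\tau$, and $(p_k/\Delta_k)^2\le c_1L(\tau)p_k$ if $\Delta_k>\tau$. This proves (10), and (8)–(10) give (6).

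If $\|d^k\|\ge\underline\Delta$, then (7) follows from $u_{k+1}\le u_0$. Otherwise regularity gives $\mu_k\|d^k\|\le c_1\omega(\|d^k\|)$. Also $\|\bar y^k\|\le\omega(\|d^k\|)$ and $\|z^k\|\le T_k\|d^k\|$. So (7) follows from (8) and (1). $\square$

**Theorem 1.** *Suppose (A1) and (A2) hold. Then the iterates of Algorithm 1 satisfy*
$$u(x^N)\le\frac{C}{\Phi(N)}\qquad(N\ge1).$$
*In particular, if $\omega$ is an Osgood modulus, the algorithm stops at a critical point or all its accumulation points are critical.*

**Proof:** The bound is trivial if $u_N=0$ or $\Phi(\infty)<\infty$, so exclude these cases. Put $\epsilon=\min\{u_N,1\}$. For an integer $h_*\ge1$ to be chosen, let
$$H=\{h\in\mathbb N:\ h\ge h_*,\ L(e^{-h})\le h^2\}.$$
The series $\sum_h1/L(e^{-h})$ diverges, so $H$ is infinite. List it as $h_0<h_1<\cdots$, and put $L_k=L(e^{-h_k})$. Then $L_k$ is nondecreasing, $k\le h_k$, and $\omega(e^{-h_k})\le h_k^2e^{-h_k}$. We first require
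$$h^2e^{-h}\le\epsilon/(2C_1)\qquad\text{for all }h\ge h_*.\tag{11}$$

We show by induction that
$$\chi_j^k\le2L_k\qquad\text{for all }j\text{ and all }k<N.\tag{12}$$
Assume this for the indices below $k$, and write $h=h_k$. By Lemma 4, $T_i\le T_0+4mh^3\le C_2h^3$ for $i\le k$. By Lemma 5, there is a regular $i\in\{k-1,k\}$ with $\|d^k\|\ge\|d^i\|$. Applying (7) to $i$ with $\tau=e^{-h}$, and using (11), we get $\|d^k\|\ge\epsilon/(C_3h^3)$. Therefore
$$\beta_j^k\ge\frac{\det B_j^k}{T_k^{\,n-1}}\|d^k\|^2\ge\frac{5^{-h}\epsilon^2}{C_4h^{3n+3}}.$$
The second inequality of Lemma 2 now gives
$$\chi_j^k\le L_k+\frac{5\,\omega(e^{-h})^2}{\beta_j^k}\le L_k+5C_4\epsilon^{-2}h^{3n+7}\Big(\frac5{e^2}\Big)^h.$$
Here $C_4$ does not depend on $h_*$, and $5<e^2$. So we can fix $h_*\le C_5(1+\log(1/\epsilon))$ such that (11) holds and the last term is at most $L(1)$ for all $h\ge h_*$. This proves (12).

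Put $K_k=q_k+L_k$ and $\Sigma=\sum_{k<N}1/L_k$. Summing the trace inequality with (12) gives $\sum_{i\le k}K_i\le C_6\sum_{i\le k}L_i$ for every $k<N$. The weights $L_k^{-2}$ are nonincreasing, so summation by parts yields
$$\sum_{k<N}K_k/L_k^2\le C_6\Sigma.$$
Let $\mathcal R$ be the set of regular $k<N$. By Lemma 5 and monotonicity, $\sum_{k\in\mathcal R}1/L_k\ge\Sigma/2$. The Cauchy–Schwarz inequality then gives
$$\sum_{k\in\mathcal R}\frac1{K_k}\ge\frac{\Sigma}{4C_6}.\tag{13}$$

For $k\in\mathcal R$, (6) with $\tau=e^{-h_k}$ and (11) give $u_{k+1}^2\le2C_1K_kp_k$. By (5), $u_k\ge u_{k+1}(1+su_{k+1})$, where $s=\sigma_0/(2C_1K_k)$. Since $su_{k+1}\le u_0/L(1)$,
$$\frac1{u_{k+1}}-\frac1{u_k}\ge\frac{s}{1+su_{k+1}}\ge\frac1{C_7K_k}.$$
The left side is nonnegative for every $k<N$. Summing and using (13), we obtain $\Sigma\le4C_6C_7/u_N$. Finally,
$$\Phi(N)\le\sum_{h=0}^{N-1}\frac1{L(e^{-h})}\le\frac{h_*}{L(1)}+\sum_{h\ge1}\frac1{h^2}+\Sigma\le\frac C{u_N},$$
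because $1\le h_*\le C_5/\epsilon\le C_5\max\{1,u_0\}/u_N$. $\square$

**Note 1.** If $\omega(t)$ has order $t\log^\alpha(1/t)$ near zero, the rate is $O(N^{\alpha-1})$ for $0\le\alpha<1$ and $O(1/\log N)$ for $\alpha=1$.

In the next two situations, no condition on the modulus is needed. The safeguard in (ii) is in the spirit of the cautious update of [9].

**Theorem 2.** *Suppose (A1) holds and the run is infinite. Then $u(x^k)\to0$ in each of the following cases.*

*(i) $m=1$ and $\inf_k\hat\Delta_k>0$.*

*(ii) $m$ is arbitrary, and Step 4 uses $0$ in place of $y_j^k$ whenever $\chi_j^k>p_k^{-1/2}$.*

**Proof:** Choose a modulus satisfying (A2). Lemmas 5 and 6 do not use the update formula, so they apply in both cases. Suppose $u_k\ge3R\epsilon>0$ for all $k$. By (5), $p_k\to0$. Since $\tau$ is arbitrary in (9) and (10), $\bar y^k\to0$, and $\mu_k\|d^k\|\to0$ along regular iterations. Call $k$ *good* if $\mu_k\|d^k\|\le\epsilon$. All large regular $k$ are good. By (8) and (9), all large good $k$ satisfy
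$$\|z^k\|\ge\epsilon,\qquad q_k\ge\epsilon^2/(2p_k).\tag{14}$$

(i) Replace $\underline\Delta$ by $\inf_k\hat\Delta_k$. The proof of Lemma 5 then shows that every iteration is regular. For large $k$ we have $\chi_1^k\le5q_k\|\bar y^k\|^2/\|z^k\|^2=o(q_k)$, and $q_k\to\infty$. Lemma 4 gives $T_k\to-\infty$, which is impossible.

(ii) Lemma 4 gives $T_{k+1}\le T_k-\frac35q_k+2mp_k^{-1/2}$. If a large $k$ is not good, then $k-1$ is good by Lemma 5, and $p_k\ge\epsilon\Delta_k$ by (3). Hence $p_{k-1}\le c_1\epsilon^{-1}p_k\,\omega(p_k/\epsilon)\le p_k$ for all large such $k$. Group each good $k$ with its successor when the successor is not good. By (14), the change of $T$ over this group is at most
$$-\frac{3\epsilon^2}{10p_k}+\frac{4m}{\sqrt{p_k}},$$
which tends to $-\infty$. This again contradicts $T_k>0$. $\square$

**Note 2.** For Lipschitz gradients, letting $\tau\to0$ in Lemma 2 shows that $\chi_j^k$ is bounded. The safeguard then acts only finitely many times.

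## 5 Examples

In this section we show that Theorem 1 is sharp for every modulus.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\omega$ be a modulus, $m=n=2$, and $B_1^0=B_2^0=bI$ with $0<b<c_0\sup_tL(t)$. Let the radii and parameters of Step 1 be arbitrary. Then there is $c>0$ such that, for each $N\in\{1,2,\dots,\infty\}$ with $\Phi(N)<\infty$, some problem and starting point satisfy:*

*(a) (A1) holds with $R=14$, (A2) holds on all of $\mathbb R^2$, and $u(x^0)\le1$;*

*(b) at each iteration $k<N$, the first trial step is accepted with $\rho_k\ge1$;*

*(c) $u(x^k)\ge c/\Phi(N)$ for all integers $0\le k\le N$.*

*If $N=\infty$, the iterates converge to a non-critical point.*

**Proof:** Let $\eta>0$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute and independent of $\eta$. Put $c_0=\eta^5/4$, and choose $t_0\in(0,1]$ with $b\le c_0L(t_0)$. For $\gamma>0$, define
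$$M_i=\tfrac14L(t_0e^{-\eta i}),\qquad\delta_i=\gamma/M_i,\qquad w_i=\eta^28^{-i},\qquad\eta_k=\eta2^{-k},$$
$$W_0=\gamma w_0/b,\qquad W_i=\delta_iw_i\quad(i\ge1).$$
Then $b\le\eta^5M_0$ and $M_i\le M_{i+1}\le e^\eta M_i$. Moreover,
$$\sum_{i<N}\delta_i\le4e^\eta\gamma\int_0^N\frac{dh}{L(e^{-\eta h})}\le\frac{8\gamma\Phi(N)}\eta.$$
Since $\Phi(N)\ge\Phi(1)$, we can take $\gamma=2c/\Phi(N)$, with $c$ independent of $N$, so that
$$\gamma\le\tfrac1{16},\qquad\frac{2\gamma}b+66\sum_{i<N}\delta_i\le\min\{t_0,\hat\Delta_0\}.\tag{15}$$
We construct the points, the matrices, the $f_j$ and the $g_j$, in this order. For $j\in\{1,2\}$, write $j'=3-j$ and let $e_j$ be the $j$th unit vector.

*Part 1: the points.* Put $x^1=(\delta_0,0)$, $d^0=(W_0,\gamma(1+\eta_0)/b)$ and $x^0=x^1-d^0$. Phase $i\ge0$ consists of the steps $3i+1,3i+2,3i+3$. Its *leader* is $a=1$ for even $i$ and $a=2$ for odd $i$. Step $0$ has leader $2$. In phase $i$, put $x^{k+1}=x^k+d^k$ with
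$$\begin{aligned}
d^{3i+1}&=\delta_i(1+\eta_{3i+1})e_a+4\delta_ie_{a'},\\
d^{3i+2}&=5\delta_i(1+\eta_{3i+2})e_a+\kappa_i\delta_ie_{a'},\\
d^{3i+3}&=25\delta_i(1+\eta_{3i+3})e_a+W_{i+1}e_{a'}.
\end{aligned}$$
Here $\kappa_i=29+O(\eta)$ is chosen so that $x_{a'}-x_a$ moves from $-\delta_i$ to exactly $\delta_{i+1}$ during the phase. Its two intermediate values are $(2+O(\eta))\delta_i$ and $(26+O(\eta))\delta_i$. Thus a step $k$ of phase $i$ with leader $a$ satisfies
$$x^{k+1}_{a'}-x^{k+1}_a\ge\delta_i/2.\tag{16}$$
This also holds for $k=0$, with $a=2$ and $i=0$. By (15), $\|x^k\|\le1$ for $k\le N$, and $\|d^k\|\le\hat\Delta_0$ for $k<N$.

Both coordinates increase at every step. If $j$ leads phase $i$, call step $3i$ *thin in $j$*. During this step, coordinate $j$ crosses an interval $J_i$ of length $W_i$. Every step $k\ge1$ that is not thin in $j$ satisfies $d^k_{j'}\le6d^k_j$.

*Part 2: the matrices.* For $B=B_j^k$ and $d=d^k$, put $E=B-Bdd^TB/\beta$. Then $0\preceq E\preceq B$ and $Ed=0$, so
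$$E_{jj}d_j^2=E_{j'j'}d_{j'}^2.\tag{17}$$
Generate the matrices by (4) with the following data. If $k=3i$ is thin in $j$, take
$$y_j^k=P_iW_ie_j,\qquad P_i=M_i-E_{jj}.$$
At all other steps take $y_j^k=0$, which gives $B^+=\frac15B+\frac45E\preceq B$.

We claim that at each thin step $3i$,
$$B_{jj}\le M_i/2,\qquad\beta\le2M_iW_i^2,\qquad E_{j'j'}\le M_iw_{i+2}^2/400.\tag{18}$$
These inequalities imply $M_i/2\le P_i\le M_i$ and $d^Ty\ge\beta/4$. The update is then undamped, so $B^+=E+P_ie_je_j^T$ and $B^+_{jj}=M_i$.

For $i=0,1$, we have $B\preceq bI\preceq\eta^5M_0I$, and $d_j/d_{j'}$ lies between two absolute positive multiples of $\eta^2$. Hence $\beta=O(\eta M_iW_i^2)$, and (17) gives $E_{j'j'}=O(\eta^9M_i)$. So (18) holds.

Assume (18) for $i$. The next five updates of objective $j$ have $y=0$. Each leaves $B_{j'j'}$ no larger, and by (17) satisfies $B_{jj}/5\le B_{jj}^+\le B_{jj}/5+36B_{j'j'}$. So for $0\le\nu\le5$, the matrix $B=B_j^{3i+1+\nu}$ satisfies
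$$B_{jj}=5^{-\nu}M_i(1+O(w_i^2)),\qquad B_{j'j'}\le M_iw_{i+2}^2/400,\qquad B_{12}=O(M_iw_i).\tag{19}$$
The last estimate follows from positive definiteness. At step $3i+6$ we have $\nu=5$, so $B_{jj}\le M_{i+2}/2$. Also $d_j=W_{i+2}$ and $d_{j'}=(25+O(\eta))\delta_{i+2}$. Hence
$$\sqrt\beta\le\sqrt{B_{jj}}\,d_j+\sqrt{B_{j'j'}}\,d_{j'}\le\Big(\frac1{\sqrt{3125}}+\frac{25}{20}+O(\eta)\Big)\sqrt{M_{i+2}}\,W_{i+2},$$
and the bracket is less than $\sqrt2$. Since $w_{i+2}=64w_{i+4}$, (17) gives
$$E_{j'j'}=\frac{4096+O(\eta)}{3125\cdot625}M_{i+2}w_{i+4}^2\le\frac{M_{i+2}w_{i+4}^2}{400}.$$
This proves (18) for $i+2$, and hence for all $i$.

In phase $i$ we have $w_i\le8\eta\eta_k$. So (19) shows that a step $k$ with leader $a$ satisfies
$$B_a^kd^k=\gamma\big((1+\eta_k)e_a+O(\eta\eta_k)\big).\tag{20}$$
For $k=0$ this holds by the definition of $d^0$. From (19), and from $B_2^k\preceq bI$ in phase $0$, we also obtain the following values up to $O(\eta)$.

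| $k$ | $3i+1$ | $3i+2$ | $3i+3$ |
|---|---|---|---|
| $\beta_a^k/(\gamma\delta_i)$ | $1$ | $5$ | $25$ |
| upper bound for $\beta_{a'}^k/(\gamma\delta_i)$ | $16/125$ | $841/625$ | $0$ |

*Part 3: the smooth functions.* Put $f_j(x)=\varphi_j(x_j)$, where $\varphi_j(0)=0$ and
$$\varphi_j'(t)=-\sum_{i:\ j\text{ leads phase }i}P_i\,\big|J_i\cap[t,\infty)\big|.$$
The series converges uniformly, since $P_iW_i\le M_iW_i=\gamma w_i$ for $i\ge1$. Thus $\varphi_j$ is convex, nonincreasing and continuously differentiable. The gradient differences of $f_j$ are exactly the $y_j^k$ of Part 2.

We check (A2). By (15), $W_i\le t_0e^{-\eta i}$, so $M_i\le L(W_i)/4$. The increase of $\varphi_j'$ over an interval of length $t$ has three parts.

- The $J_i$ with $W_i\ge t$ do not overlap and have $P_i\le L(t)/4$. They contribute at most $\omega(t)/4$.
- If $W_0<t$, then $J_0$ contributes at most $M_0W_0\le\omega(t)/4$.
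- Let $i_0$ be the first $i\ge1$ with $W_i<t$. The remaining intervals contribute at most $\sum_{i\ge i_0}\gamma w_i=\frac87M_{i_0}W_{i_0}\le\frac27\omega(t)$.

The total is less than $\omega(t)$, as required.

In phase $i$, the intervals $J_0,\dots,J_i$ have already been crossed. Hence $\nabla f_j(x^k)=O(\gamma\eta\eta_k)$ for $k\ge1$. Also $\nabla f_2=O(\gamma\eta^2)$ everywhere. Put $\Gamma_j^k=\nabla f_j(x^k)^Td^k+\frac12\beta_j^k$. Every step $k$ with leader $a$ satisfies
$$\Gamma_a^k\ge\max\{0,\Gamma_{a'}^k\}.\tag{21}$$
For $k\ge1$ this follows from the table. For $k=0$ it follows from
$$\beta_1^0=\beta_2^0\ge\frac{\gamma^2}b,\qquad\nabla f_2(x^0)^Td^0=O\Big(\frac{\eta^2\gamma^2}b\Big),\qquad\nabla f_1(x^0)^Td^0\le-P_0W_0^2\le-\frac{\gamma^2}{2\eta b}.$$

*Part 4: the nonsmooth function.* For a step $k$ with leader $a$, define $\xi^k=-\nabla f_a(x^k)-B_a^kd^k$. By (20),
$$\xi^k=-\gamma\big((1+\eta_k)e_a+O(\eta\eta_k)\big).\tag{22}$$
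We need a convex function with subgradient $\xi^k$ at $x^{k+1}$ for every $k$. Put
$$V_j^l=-\gamma x_j^l+\tfrac32\gamma\sum_{s\ge l}\eta_sd_j^s\quad(l\ge1),\qquad A_k(x)=V_a^{k+1}+(\xi^k)^T(x-x^{k+1}).$$
We claim that
$$A_k(x^l)\le V_a^l\qquad\text{for all }l\ge1.\tag{23}$$

Put $X=|x_a^l-x_a^{k+1}|$. Neither step $k$ nor step $k+1$ is thin in $a$. So each step between $x^l$ and $x^{k+1}$ that is thin in $a$ has a neighbour in the same range. That neighbour has comparable length and is not thin in $a$. It follows that $\|x^l-x^{k+1}\|=O(X)$.

If $l>k+1$, then $\eta_s\le\eta_k/2$ for $s>k$, and (22) gives
$$V_a^l-V_a^{k+1}\ge-\gamma\big(1+\tfrac34\eta_k\big)X\ge(\xi^k)^T(x^l-x^{k+1}).$$
If $l\le k$, then $\eta_s\ge\eta_k$ for $s\le k$, and (22) gives
$$V_a^l-V_a^{k+1}\ge\gamma\big(1+\tfrac32\eta_k\big)X\ge(\xi^k)^T(x^l-x^{k+1}).$$
Equality holds in (23) for $l=k+1$, so the claim is proved.

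The series in $V_j^{k+1}$ contributes $O(\gamma\eta\delta_i)$, with $i$ as in (16). Hence $V_{a'}^{k+1}\le V_a^{k+1}$. By (22) and (23), $G=\sup_kA_k$ is finite, convex and $\gamma(1+O(\eta))$-Lipschitz, and $G(x^{k+1})=A_k(x^{k+1})$. Therefore $\xi^k\in\partial G(x^{k+1})$. Define
$$g_1(x)=g_2(x)=G(x)+4\gamma\max\{0,\|x\|-3\}.$$

*Part 5: verification.* The function $f_2+G$ is $2\gamma$-Lipschitz. So $x\in S$ implies $4(\|x\|-3)\le2(\|x\|+1)$, that is, $\|x\|\le7$. Also $u(x^0)\le16\gamma\le1$. This proves (a).

Suppose Algorithm 1 has reached $x^k$, where $k<N$, with the matrices of Part 2 and $\hat\Delta_k\ge\hat\Delta_0$. Let $a$ be the leader of step $k$. Since $\xi^k\in\partial g_a(x^{k+1})$, the step $d^k$ minimizes $Q_a(x^k,\cdot)$ over $\mathbb R^2$. By (21), $Q_{a'}(x^k,d^k)\le Q_a(x^k,d^k)$. As $\|d^k\|\le\hat\Delta_k$, it follows that $d^k$ solves $P(x^k,\hat\Delta_k)$. The $\varphi_j$ are nonincreasing, so (21) also gives
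$$F_j(x^{k+1})-F_j(x^k)\le G(x^{k+1})-G(x^k)\le Q_a(x^k,d^k)=-p_k.$$
Thus $\rho_k\ge1$ and $\hat\Delta_{k+1}\ge\hat\Delta_k$. This proves (b) by induction.

Finally, let $\|x\|\le1$ and $z=x+(1,1)$. Then $\|z\|\le3$ and $f_j(z)\le f_j(x)$, while (22) gives $G(z)\le G(x)-\gamma/2$. Hence $u(x)\ge\gamma/2=c/\Phi(N)$ on the closed unit ball, which proves (c). If $N=\infty$, the path has finite length by (15). Its limit lies in this ball and is therefore not critical. $\square$

**Corollary 1.** *Let $m,n\ge2$, let $\omega$ be a modulus, and take $B_j^0=I$. Algorithm 1 has only critical accumulation points on every problem satisfying (A1) and (A2) if and only if*
$$\int_0^1\frac{dt}{\omega(t)}=\infty.$$

**Proof:** Sufficiency is Theorem 1. If the integral is finite, then $L$ is unbounded, so Theorem 3 applies with $b=1$ and $N=\infty$. For $m>2$, repeat the second objective. For $n>2$, let $f_j$ and $G$ depend on the first two coordinates, and use the norm of $\mathbb R^n$ in $g_j$. The matrices remain block diagonal and the run is unchanged. $\square$

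**Note 3.** Taking $\omega(t)$ of order $t\log^2(1/t)$ gives a failing example whose gradients are Hölder continuous with every exponent below one. Its steps tend to zero, so the test $\|d^k\|<\epsilon$ of [1] stops at a point with $u\ge\gamma/2$, however small $\epsilon$ is. The radius never decreases in this run. By Theorem 2(i), a failure of this kind is impossible for one objective. The matrices are unbounded, so the convergence theorem of [1] is not contradicted.

## 6 Conclusion

Osgood's condition on the gradients is exactly what the damped BFGS trust region proximal gradient method needs on convex composite problems with several objectives. The worst-case error after $N$ iterations has order $1/\Phi(N)$, and one extra test in the matrix update gives convergence without the condition. The examples use a nonsmooth term with infinitely many affine pieces. We have not determined whether the condition remains necessary when every $g_j$ is zero or polyhedral, or for one objective when the radii are not bounded away from zero.
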